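# The Time and Sample Complexity of Partitioning Nearly Reducible Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tensor made up of weighted graphs on $m$ common vertices, with conductance measured against one volume vector for all graphs. An unknown fraction $\alpha$ of the graphs share a cut of conductance at most $\varepsilon$, and the others are arbitrary. A cut of conductance at most $\eta$ in a fraction $\beta$ of the graphs is sought, where $0<\beta<\alpha<1$ are fixed. For $\varepsilon=m^{-a}$ and $\eta=m^{-b}$, with fixed $0<b<a$, put
$$\tau=\max_{h=1,2,\dots}\frac{\min\{1,(h+1)b-a\}}{h}.$$
It is shown that the problem can be solved in randomized time $\exp(m^\tau)$, and, under the randomized exponential time hypothesis, not faster, up to polylogarithmic factors in the exponent. In the same sense the Cheeger guarantee $\eta=O(\sqrt\varepsilon)$ costs $\exp(\sqrt m)$. Without any complexity hypothesis, $m^\tau$ is also, up to polylogarithmic factors, the number of graphs needed to learn such a cut from a sample free of outliers. The algorithm repeatedly intersects cuts computed from overlapping samples of slices.

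## 1. Introduction

A graph that is almost disconnected can be partitioned using an eigenvector, and Cheeger's inequality turns a hidden cut of conductance $\varepsilon$ into a computed cut of conductance $O(\sqrt\varepsilon)$ [7]. Eldén and Dehghan [9] ask how this extends to a sequence of graphs stored as a 3-tensor. They call the tensor (1,2)-reducible if there are a vertex set $S$ and a set $K$ of slices such that no edge of a slice in $K$ leaves $S$. Both sets are unknown. They propose to find them, for tensors close to reducible, from a best rank-$(2,2,\lambda)$ approximation. Their argument is heuristic when $K$ is a proper subset of the slices.

In this paper we determine how much computation that problem requires. Let $\mathcal A\in\mathbb R^{m\times m\times n}$ have symmetric nonnegative slices $A_k=\mathcal A(:,:,k)$, whose row sums are bounded by a given positive vector $d$. Let $\phi(A_k,S)$ be the conductance of $S$ with respect to $d$ (definitions are in Section 2). We call $S$ an *$(\alpha,\varepsilon)$-cut* if $\phi(A_k,S)\le\varepsilon$ for at least $\alpha n$ slices. The *partitioning problem* is:

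> Given a tensor that has an $(\alpha,\varepsilon)$-cut, find a $(\beta,\eta)$-cut.

Algorithms are randomized and must succeed with probability $2/3$. A factor polynomial in the input length is omitted from running times. ETH and Gap-ETH denote the randomized hypotheses recalled in Section 2.

**Theorem 1.1.** *Fix $0<\beta<\alpha<1$ and $0<b<a$. Let $\varepsilon=m^{-a}$, $\eta=m^{-b}$, and*
$$\tau=\max_{h=1,2,\dots}\frac{\min\{1,(h+1)b-a\}}{h}.\tag{1.1}$$
*The partitioning problem can be solved in time $\exp(O(m^\tau\log^8m))$. Under ETH there is a constant $C$ such that it cannot be solved in time $\exp(m^\tau/\log^Cm)$.*

If a guarantee is required for all $\varepsilon$, then the cost is a step function of the exponent in the guarantee.

**Theorem 1.2.** *Fix $0<\beta<\alpha<1$, an integer $h\ge2$, and $c$ with $1/(h+1)<c\le1/h$. For some $C_0=C_0(\alpha,\beta)$, the problem with $\eta=C_0\varepsilon^c$ can be solved for all $\varepsilon>0$ in time $\exp(O(m^{1/h}\log^8m))$. Under ETH there is a constant $C$ such that time $\exp(m^{1/h}/\log^Cm)$ does not suffice, whatever the constant $C_0$.*

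Thus, under ETH, no polynomial-time method has a guarantee $O(\varepsilon^c)$ for any $c>0$, whether it uses a Laplacian, a low-rank approximation, or something else. Yet the Cheeger guarantee is attainable much faster than by trying all $2^m$ cuts.

The exponent (1.1) also has an unconditional meaning.

**Theorem 1.3.** *Fix $0<\delta\le1/4$, and let $\varepsilon,\eta,\tau$ be as in Theorem 1.1. Suppose that slices are drawn independently from an unknown distribution, and that one unknown cut has conductance at most $\varepsilon$ in every slice of its support. From $O(m^\tau\log^8m)$ slices one can compute in polynomial time a cut that has conductance at most $\eta$ in a new slice with probability at least $1-\delta$. For infinitely many $m$, every method needs $\Omega(m^\tau)$ slices.*

For example, if $\varepsilon=1/m$ and $\eta=1/\sqrt m$, then $\tau=1/3$. When $\varepsilon$ and $\eta$ do not depend on $m$, a simple spectral method is nearly optimal.

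**Theorem 1.4.** *For fixed $0<\beta<\alpha<1$ and $C_0\sqrt\varepsilon\le\eta\le1$, with $C_0=C_0(\alpha,\beta)$, the problem can be solved in time $m^{O(1/\eta)}$. Under Gap-ETH there are constants $0<\beta<\alpha<1$ and $c,\eta_0>0$ such that, for all fixed $0<\varepsilon<\eta\le\eta_0$, it cannot be solved in total time $O(L^{c/(\eta\log(1/\eta))})$, where $L$ is the input length.*

Section 2 contains notation, and Section 3 describes the spectral method. The main new tool is the refinement inequality of Section 4, which leads to the algorithm in Section 5. In Section 6 we construct the tensors that give the lower bounds. Two auxiliary proofs are in the appendices.

The closest earlier work concerns $\varepsilon=0$. Maximizing $|K|$ is then the hedge connectivity problem, for which Ghaffari, Karger, and Panigrahi [12] gave a polynomial-time approximation scheme and a quasi-polynomial exact algorithm. Their scheme solves our problem with $\varepsilon=\eta=0$ in polynomial time. A nearly matching lower bound for exact solution is proved in [14], and fixed-parameter tractability in [11]. These results require that no edge at all is cut in the slices of $K$. Other multilayer methods are analyzed under random graph models, see, e.g., [6, 15, 18].

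We borrow several ideas. Sampling until no outlier is drawn is due to Fischler and Bolles [10], and running a method on overlapping samples is Breiman's bagging [5]. Trees are used as proxies for cuts in [19]. The stopping argument in Section 5, where a count cannot grow by a factor $m^{1/h}$ more than $h$ times, is in the spirit of [3]. The construction in Section 6 resembles the Kikuchi graphs of [21].

## 2. Concepts and Preliminaries

### 2.1. Cuts and Partitions

Let $V=\{1,\dots,m\}$, $D=\operatorname{diag}(d)$, and $\operatorname{vol}(S)=\sum_{i\in S}d_i$. A symmetric nonnegative matrix $A$ is *admissible* if $\sum_jA(i,j)\le d_i$ for all $i$. For a nonempty proper subset $S$ of $V$ put
$$\operatorname{cut}(A,S)=\sum_{i\in S,\,j\notin S}A(i,j),\qquad \phi(A,S)=\frac{\operatorname{cut}(A,S)}{\min\{\operatorname{vol}(S),\operatorname{vol}(V\setminus S)\}}.$$
We call $S$ *small* if $\operatorname{vol}(S)\le\operatorname{vol}(V)/2$. The Laplacian $L_A$ is given by
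$$f^{\mathsf T}L_Af=\sum_{i<j}A(i,j)(f_i-f_j)^2,$$
and $L_A\preceq2D$ if $A$ is admissible.

By adding loops, which changes no cut, every admissible slice can be given row sums exactly $d$. The slice-wise normalization of [9] is then $D^{-1/2}A_kD^{-1/2}$. Hence our lower bounds apply to the normalized tensors of [9]. Our upper bounds use the common vector $d$, and do not cover slices measured against unrelated volumes.

For a partition $\Pi$ of $V$, let $\operatorname{cut}(A,\Pi)$ be the total weight of the edges between different parts. This quantity is subadditive under common refinement. For $\nu>0$ define the *capped count* and the *capped boundary*
$$M_\nu(\Pi)=\sum_{S\in\Pi\text{ small}}\min\{\operatorname{vol}(S)/\nu,1\},\qquad \Gamma_\nu(A,\Pi)=\sum_{S\in\Pi}\min\{\operatorname{cut}(A,S),\nu\}.$$
Note that $M_\nu(\Pi)\le m$, and that at most one part of $\Pi$ is not small.

The letter $C$ denotes positive constants, which may change between occurrences. We assume that $m$ exceeds a constant depending on the fixed parameters, since otherwise all cuts can be tried.

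### 2.2. Known Results

We use the following.

* **Cheeger's inequality** [7]. Let $\lambda_2$ be the second smallest eigenvalue of $D^{-1/2}L_AD^{-1/2}$, with $A$ admissible. Then $\lambda_2\le2\min_S\phi(A,S)$. Sweeping an approximate eigenvector gives, in polynomial time, a cut with $\phi(A,S)\le2\sqrt{\lambda_2}$.
* **Leighton–Rao** [16]. For nonnegative edge and vertex weights, let $u(S)$ be the smaller of the weights of $S$ and $V\setminus S$. A cut minimizing $\operatorname{cut}(A,S)/u(S)$ over $u(S)>0$, within a factor $C\log m$, can be found in polynomial time.
* **ETH** [13]. No randomized algorithm decides 3-SAT with $N$ variables and $O(N)$ clauses in time $2^{o(N)}$.
* **Gap-ETH** [8, 17]. For some $c_1,\gamma>0$, no randomized algorithm with running time $2^{c_1N}$ distinguishes satisfiable formulas of this kind from those in which at most a fraction $1-\gamma$ of the clauses can be satisfied.

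The next lemma is a form of the matrix Chernoff bound [1, 20]. A proof is given in Appendix A.

**Lemma 2.1.** *Let $Y_1,\dots,Y_t$ be independent random symmetric matrices of order $m$, with $0\preceq Y_k\preceq H$ for a fixed $H$. There is a random number $Z\ge0$ with $\Pr(Z>z)\le me^{-z}$ for $z\ge0$, such that*
$$\tfrac12\sum_k\mathbb EY_k\preceq\sum_kY_k+ZH.$$

## 3. Background: Spectral Partitioning of a Sample of Slices

Let $\mathcal D$ be a distribution on admissible matrices. In Sections 3 and 5 we assume that
$$\mathbb E_{A\sim\mathcal D}\,\phi(A,S_*)\le\varepsilon\quad\text{for some small set }S_*.\tag{3.1}$$
We call a cut $S$ *good* if $\Pr_{A\sim\mathcal D}(\phi(A,S)>\eta)\le\delta$. The following proposition is a direct combination of known results.

**Proposition 3.1.** *Let $\eta\ge24\sqrt\varepsilon/\delta$ and $t\ge16\log m/(\delta\eta)$. Spectral partitioning of the average of $t$ independent samples gives a good cut with probability at least $1/2$.*

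*Proof.* Let $\bar A$ be the average. Apply Lemma 2.1 to the Laplacians of the samples, with $H=2D$. With probability at least $1/2$ we have both $\phi(\bar A,S_*)\le4\varepsilon$ and $Z\le2\log m$. The computed cut $S$ then satisfies $\phi(\bar A,S)\le6\sqrt\varepsilon$. Evaluating the matrix inequality at the indicator vector of its small side gives
$$\mathbb E_A\,\phi(A,S)\le2\phi(\bar A,S)+4Z/t\le12\sqrt\varepsilon+8\log m/t\le\delta\eta.$$
Markov's inequality completes the proof. ∎

Any such sampling method can be applied to a tensor with outlying slices.

**Lemma 3.2.** *Let $\delta=1-\beta/\alpha$. Suppose that a polynomial-time method reads $T$ samples and returns a good cut with probability at least $p$, for every $\mathcal D$ satisfying (3.1). Then the partitioning problem is solved by $O(\alpha^{-T}/p)$ runs of the method.*

*Proof.* Let $K$ be the set of slices in which the hidden cut has conductance at most $\varepsilon$, and let $\mathcal D$ be uniform on $K$. Run the method on $T$ slices drawn uniformly from the whole tensor. With probability at least $\alpha^T$ all lie in $K$, and conditionally on this they are independent samples from $\mathcal D$. A good cut is a $(\beta,\eta)$-cut. After all runs, return the candidate whose $\lceil\beta n\rceil$-th smallest conductance is least. ∎

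Together these prove the upper bound in Theorem 1.4. For small $\eta$, however, the method uses more than $1/\eta$ samples. To do better we must treat differently a cut that is sparse in the sampled slices but not in new ones. The next section shows that this failure can be exploited: the cut must depend strongly on the sample, and so repeated computation produces many distinct parts.

## 4. Common Refinements of Random Partitions

Put $q=\lceil2\log_2m\rceil$ and $\mathcal R=\{1,2,4,\dots,2^q\}$. For a random partition $\Pi$, let $\Pi^{(R)}$ be the common refinement of $R$ independent copies.

In the following lemma one slice is chosen from each of $t$ pairs, and $\Pi$ may depend on the choice in any way.

**Lemma 4.1 (refinement inequality).** *Let $A_k^0,A_k^1$, $k=1,\dots,t$, be fixed admissible matrices. Let $\xi$ be uniform on $\{0,1\}^t$, and let $\Pi$ be a random partition with any joint distribution with $\xi$. For $\nu>0$ put*
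$$\Phi=\sum_{R\in\mathcal R}\frac{\mathbb EM_\nu(\Pi^{(R)})+1}{R}.$$
*Then, with an absolute constant $C$,*
$$\frac1t\sum_k\mathbb E\,\Gamma_\nu(A_k^{1-\xi_k},\Pi)\le\frac{C\log m}{t}\sum_k\mathbb E\operatorname{cut}(A_k^{\xi_k},\Pi)+\frac{C\nu\log^3m}{t}\,\Phi.\tag{4.1}$$

*Proof.* Give the parts $S$ of $\Pi$ independent uniform signs $\sigma_S$, and let $f_i=\sigma_S$ for $i\in S$. If $\rho(i,j)$ is the probability that $\Pi$ separates $i$ and $j$, then $\mathbb E(f_i-f_j)^2=2\rho(i,j)$. We will apply Lemma 2.1 with a matrix $H$ adapted to the distribution of $f$.

*Step 1: construction of $H$.* Draw $2^q$ independent copies of $\Pi$, and let $P_r$, $0\le r\le q$, be the common refinement of the first $2^r$.

A pair with $\rho(i,j)>5\cdot2^{-r}\log m$ lies in one part of $P_r$ with probability at most $m^{-5}$. By a union bound and Markov's inequality, we can therefore fix an outcome in which no such pair lies in one part, for any $r$, and in which
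$$\sum_{r=0}^q2^{-r}(M_\nu(P_r)+1)\le4\Phi.\tag{4.2}$$

Let $P_{-1}=\{V\}$, and let $P_{q+1}$ consist of singletons. Choose a vertex $x_B\in B$ for every part $B$ at every level. For $B\in P_r$ with $r\ge0$, let $B'$ be the part of $P_{r-1}$ containing $B$, and put $c_B=\min\{\operatorname{vol}(B),\nu\}$. Define $H$ by
$$z^{\mathsf T}Hz=\sum_{r=0}^{q+1}\sum_{B\in P_r}c_B\,(z_{x_B}-z_{x_{B'}})^2.$$

For $B\in P_r$ we have $\rho(x_B,x_{B'})\le10\cdot2^{-r}\log m$. Also $\sum_{B\in P_r}c_B\le\nu(M_\nu(P_r)+1)$, and this sum is at most $m\nu$. Use (4.2) for $r\le q$, and $2^{-q}\le m^{-2}$ for the last level. Since $\Phi\ge1$, we obtain
$$\mathbb Ef^{\mathsf T}Hf\le C\nu\Phi\log m,\qquad f^{\mathsf T}Hf\le4(q+2)m\nu.\tag{4.3}$$

*Step 2: a truncated Laplacian.* For admissible $A$ define $Q_A$ by
$$z^{\mathsf T}Q_Az=\min_g\,\bigl\{g^{\mathsf T}L_Ag+(z-g)^{\mathsf T}H(z-g)\bigr\}.$$
This is the parallel sum of $L_A$ and $H$ [2]. It is positive semidefinite, and the choices $g=z$ and $g=0$ give $Q_A\preceq L_A$ and $Q_A\preceq H$. We claim that, for every fixed $\Pi$,
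$$\mathbb E_\sigma f^{\mathsf T}Q_Af\ge\frac{\Gamma_\nu(A,\Pi)}{2q+5}.\tag{4.4}$$

Write $\Gamma=\Gamma_\nu(A,\Pi)$ and $\lambda_S=\min\{\operatorname{cut}(A,S),\nu\}$. Choose $\gamma_S\in[0,1]$ with $\gamma_S\operatorname{cut}(A,S)=\lambda_S$. Define vectors $y_S$ and $y$ by
$$y_S^{\mathsf T}g=\gamma_S\sum_{i\in S,\,j\notin S}A(i,j)(g_i-g_j),\qquad y=\sum_{S\in\Pi}\sigma_Sy_S.$$
Independence of the signs gives $\mathbb E_\sigma y^{\mathsf T}f=\Gamma$. We bound the functional $y^{\mathsf T}$ in two ways.

First, an edge between $i\in S$ and $j\in\tilde S\ne S$ contributes $A(i,j)(\sigma_S\gamma_S-\sigma_{\tilde S}\gamma_{\tilde S})(g_i-g_j)$ to $y^{\mathsf T}g$. Let $U_1$ be the sum of $A(i,j)(\sigma_S\gamma_S-\sigma_{\tilde S}\gamma_{\tilde S})^2$ over these edges. By the Cauchy–Schwarz inequality,
$$(y^{\mathsf T}g)^2\le U_1\,g^{\mathsf T}L_Ag,\qquad \mathbb E_\sigma U_1=\sum_S\gamma_S^2\operatorname{cut}(A,S)\le\Gamma.$$

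Second, write $y(B)=\sum_{i\in B}y(i)$. The entries of $y$ sum to zero, so telescoping through the levels gives
$$y^{\mathsf T}z=\sum_{r=0}^{q+1}\sum_{B\in P_r}y(B)(z_{x_B}-z_{x_{B'}}).$$
Hence $(y^{\mathsf T}z)^2\le U_2\,z^{\mathsf T}Hz$, with $U_2=\sum_r\sum_{B\in P_r}y(B)^2/c_B$.

The positive entries of $y_S$ sum to $\lambda_S$ and the negative ones to $-\lambda_S$. By admissibility, $|y_S(i)|\le d_i$. It follows that $|y_S(B)|\le c_B$, and so
$$\mathbb E_\sigma U_2=\sum_{r,B,S}\frac{y_S(B)^2}{c_B}\le\sum_{r,B,S}|y_S(B)|\le2(q+2)\Gamma.$$

Split $f=g+(f-g)$ with the minimizing $g$. The two bounds give $(y^{\mathsf T}f)^2\le(U_1+U_2)f^{\mathsf T}Q_Af$. One more application of the Cauchy–Schwarz inequality yields
$$\Gamma^2\le(2q+5)\,\Gamma\;\mathbb E_\sigma f^{\mathsf T}Q_Af,$$
which is (4.4).

*Step 3: comparison of the two halves.* Write $Q_k^i$ for the matrix $Q_A$ with $A=A_k^i$. The matrices $Q_k^{\xi_k}$ are independent, are bounded by $H$, and have means $(Q_k^0+Q_k^1)/2$. Lemma 2.1 gives
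$$\sum_kQ_k^{1-\xi_k}\preceq4\sum_kQ_k^{\xi_k}+4ZH.$$
This holds for all vectors, so we may evaluate it at $f$ and take expectations.

The left side is bounded below using (4.4). On the right,
$$\mathbb E_\sigma f^{\mathsf T}Q_Af\le\mathbb E_\sigma f^{\mathsf T}L_Af=2\operatorname{cut}(A,\Pi).$$
Finally, $\mathbb E(Z-3\log m)_+\le m^{-2}$, so (4.3) gives
$$\mathbb E\,[Zf^{\mathsf T}Hf]\le3\log m\;\mathbb Ef^{\mathsf T}Hf+4(q+2)\nu/m\le C\nu\Phi\log^2m.$$
Multiplication by $(2q+5)/t$ proves (4.1). ∎

## 5. Computing the Structure of Tensors that are Close to Reducible

### 5.1. The Initial Cut

We first need a cut whose volume can be predicted. For $v\in V$ let
$$\mathcal M_v=\{2^id_v/(2m)\;:\;i\in\mathbb Z,\ 0\le i\le\log_2(2m^3)\}.$$

> **Algorithm 1.** $\mathrm{Split}(A)$, with parameters $v\in V$ and $\mu\in\mathcal M_v$.
>
> 1. Put $d_i'=0$ if $d_i<d_v/(2m)$, and $d_i'=\min\{d_i,md_v\}$ otherwise. Let $u(S)$ be the smaller of the $d'$-weights of $S$ and $V\setminus S$.
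> 2. Compute a Leighton–Rao cut $S$ for $A$ and $d'$.
> 3. Return $\{S,V\setminus S\}$ if $\mu\le u(S)<2\mu$. Otherwise, or if no cut has $u(S)>0$, return $\{V\}$.

**Lemma 5.1.** *Assume (3.1), and let $A$ be $1/t$ times the sum of $ht$ independent samples. There are $v$ and $\mu\in\mathcal M_v$ such that $\Pi=\mathrm{Split}(A)$ satisfies*
$$\mathbb EM_\mu(\Pi)\ge\frac1{C\log m},\qquad \mathbb E\operatorname{cut}(A,\Pi)\le Ch\varepsilon\mu\log m.$$

*Proof.* Let $v$ have the largest volume in $S_*$. The entries replaced by zero sum to at most $d_v/2\le\operatorname{vol}(S_*)/2$. No entry in $S_*$ is capped, and a capped entry outside $S_*$ still has weight $md_v\ge\operatorname{vol}(S_*)$. Hence $u(S_*)\ge\operatorname{vol}(S_*)/2$, and the computed cut satisfies
$$\operatorname{cut}(A,S)\le C\log m\cdot u(S)\cdot\operatorname{cut}(A,S_*)/\operatorname{vol}(S_*).$$
The last quotient has mean at most $h\varepsilon$. This gives the second bound for every $\mu$.

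Since $d_v/(2m)\le u(S)\le m^2d_v$, some $\mu\in\mathcal M_v$ is accepted with probability at least $1/(C\log m)$. In that event both sides have volume at least $\mu$, so $M_\mu(\Pi)\ge1$. ∎

### 5.2. Repeated Refinement

Fix integers $h$ and $t$. Draw $2ht$ independent samples, and arrange them in $h$ blocks of $t$ pairs,
$$(A_{j,k}^0,A_{j,k}^1),\qquad j=1,\dots,h,\quad k=1,\dots,t.$$
These samples are drawn once and are shared by all recursive calls. In the following procedure, $\mathcal B$ is a list containing one slice from each pair in blocks $j+1,\dots,h$.

> **Algorithm 2.** $\mathrm{Refine}(j,\mathcal B)$, with parameters $R_1,R_2,\ldots\in\mathcal R$.
>
> 1. If $j=0$, return $\mathrm{Split}\bigl(\frac1t\sum_{A\in\mathcal B}A\bigr)$.
> 2. Otherwise repeat $R_j$ times: draw a new uniform $\xi\in\{0,1\}^t$, append $A_{j,1}^{\xi_1},\dots,A_{j,t}^{\xi_t}$ to the original list $\mathcal B$, and call $\mathrm{Refine}(j-1,\cdot)$ on the result.
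> 3. Return the common refinement of these $R_j$ partitions.

The complete method chooses $v\in V$, $\mu\in\mathcal M_v$, $j\in\{0,\dots,h-1\}$, and $R_1,\dots,R_j\in\mathcal R$ uniformly at random. It calls $\mathrm{Refine}(j,\mathcal B)$ with the first member of each pair in blocks $j+1,\dots,h$. It returns a uniformly chosen part of the result, or an arbitrary cut if the result is $\{V\}$. For fixed $h$ this takes polynomial time.

**Theorem 5.2.** *Fix an integer $h\ge1$ and $0<\delta<1$, and assume (3.1). Let $s\ge1$ satisfy*
$$s^h\ge m\log^2m,\qquad \varepsilon\log^4m\le\eta\min\{1,\eta s\}^{h-1}.\tag{5.1}$$
*Put $t=\lceil C_1s\log^4m\rceil$, with $C_1=C_1(\delta)$ large enough. For $m\ge m_0(h,\delta)$, the method returns a good cut with probability at least $m^{-4}$.*

*Proof.* Take $v$ and $\mu$ from Lemma 5.1. We choose $R_1,R_2,\dots$ successively. Let $\Pi_j=\mathrm{Refine}(j,\mathcal B)$, where $\mathcal B$ consists of independent samples, independent of blocks $1,\dots,j$. With expectations over all samples and random choices, define
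$$\mu_j=\eta^j\mu,\qquad M_j=\mathbb EM_{\mu_j}(\Pi_j),\qquad c_j=\frac1t\,\mathbb E\sum_{A\in\mathcal B}\operatorname{cut}(A,\Pi_j).$$
We maintain the two inequalities
$$M_j\ge s^jM_0,\qquad \frac{c_j}{\mu_jM_j}\le\frac{C_2h\varepsilon\log^2m}{(\eta s)^j}.\tag{5.2}$$
For $j=0$ they follow from Lemma 5.1, with an absolute constant $C_2$. That lemma also gives $M_0\ge1/(C\log m)$.

Suppose that (5.2) holds for some $j<h$. If good parts contribute at least half of $M_j$, we stop. Otherwise put $\nu=\mu_{j+1}$. A small part $S$ that is not good satisfies $\operatorname{cut}(A,S)>\eta\operatorname{vol}(S)$ with probability more than $\delta$. Thus, for a sample $A$ independent of $\Pi_j$,
$$\mathbb E\,\Gamma_\nu(A,\Pi_j)\ge\delta\nu M_j/2.\tag{5.3}$$

Condition on all $2ht$ samples and on the slices chosen from blocks $j+2,\dots,h$. The calls made in step 2 at level $j+1$ are then independent copies of one random partition. Apply Lemma 4.1 to this partition and to block $j+1$, and then remove the conditioning.

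A single call does not use the slices $A_{j+1,k}^{1-\xi_k}$. Unconditionally they have distribution $\mathcal D$ and are independent of its result. Therefore (5.3) applies to the left side of (4.1), and
$$\frac{\delta\nu M_j}2\le Cc_j\log m+\frac{C\nu\log^3m}{t}\,\mathbb E\Phi.$$
By (5.1) and (5.2), $c_j\le C_2h\nu M_j/\log^2m$. For large $m$ the first term on the right is therefore at most $\delta\nu M_j/4$, and so
$$\mathbb E\Phi\ge\frac{\delta C_1}{4C}\,sM_j\log m.$$

The terms $1/R$ in $\Phi$ sum to less than 2. Moreover $M_j\ge1/(C\log m)$ and $|\mathcal R|\le C\log m$. If $C_1$ is large enough, it follows that some $R\in\mathcal R$ gives a refinement whose expected capped count $M_\nu$ is at least $RsM_j$. Take $R_{j+1}=R$. Then
$$M_{j+1}\ge RsM_j,\qquad c_{j+1}\le Rc_j,$$
where the second inequality follows from subadditivity. The factor $R$ cancels in the quotient in (5.2), so (5.2) holds for $j+1$.

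If we never stop, then $M_h\ge s^hM_0>m$, which is impossible. Hence we stop at some $j<h$. A partition has at most $m$ parts, so $\Pi_j$ contains a good part with probability at least $M_j/(2m)\ge1/(Cm\log m)$.

The method guesses the right parameters with probability at least $m^{-1}(\log m)^{-O(h)}$, and then selects the good part with probability at least $1/m$. The product exceeds $m^{-4}$ for large $m$. ∎

### 5.3. The Upper Bounds

*Proof of the upper bound in Theorem 1.1.* Since $b>0$, the maximum in (1.1) is positive and is attained. Put $h=\lceil1/\tau\rceil$ and $s=m^\tau\log^4m$. The first condition in (5.1) holds, and $\varepsilon\log^4m\le\eta$ because $a>b$. This settles the case $h=1$.

If $h\ge2$, the term with index $h-1$ in (1.1) gives $\min\{1,hb-a\}\le(h-1)\tau<1$. Thus $hb-a\le(h-1)\tau$, and
$$\eta(\eta s)^{h-1}\ge m^{-hb+(h-1)\tau}\log^4m\ge\varepsilon\log^4m.$$
So Theorem 5.2 applies with $T=2ht=O(m^\tau\log^8m)$ samples. Now use Lemma 3.2. ∎

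*Proof of the upper bound in Theorem 1.2.* We may assume $\varepsilon\le1$. Put $\delta=1-\beta/\alpha$ and $\eta=24\varepsilon^{1/h}/\delta$, which is at most $24\varepsilon^c/\delta$.

If $\eta\ge m^{-1/h}$, use Proposition 3.1 with $O(m^{1/h}\log m)$ samples. Otherwise take $s=m^{1/h}\log^4m$. Then $\varepsilon\le\eta^h\le\eta m^{-1/h}$, so $\varepsilon\log^4m\le\eta$. Also $\eta(\eta s)^{h-1}\ge\varepsilon\log^4m$. Hence (5.1) holds. In both cases Lemma 3.2 completes the proof. ∎

*Proof of the upper bound in Theorem 1.3.* Choose $h,s,T$ as for Theorem 1.1, with $\delta/2$ in place of $\delta$. Draw a pool of $3T$ slices. The uniform distribution on the pool satisfies (3.1). Run the method $3m^4$ times on this distribution. With probability at least $0.95$, some candidate has conductance above $\eta$ in at most a fraction $\delta/2$ of the pool. Return such a candidate.

Each run reads at most $T$ positions of the pool, chosen independently of its contents. The other positions, at least $2T$ of them, are independent of the candidate, and an accepted candidate fails in at most a fraction $3\delta/4$ of them. By Hoeffding's inequality, a run produces an accepted candidate with true failure probability above $\delta$ with probability at most $e^{-\delta^2T/4}$. A union bound over the runs finishes the proof. ∎

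## 6. Examples that Attain the Bounds

### 6.1. Tensors from Colored Networks

A *colored network* has nodes $1,\dots,N$ and two terminals $0$ and $\infty$. Each of its $n$ colors is a set $E_k$ of at most $\Delta$ edges, and no edge joins the terminals directly. An edge may have several colors.

A set $W\subseteq\{1,\dots,N\}$ *respects* color $k$ if no edge of $E_k$ has exactly one endpoint in $W\cup\{0\}$. A set $K$ of colors is *$\ell$-connecting* if $\bigcup_{k\in K}E_k$ contains a path from $0$ to $\infty$ with at most $\ell$ edges.

Choose integers $h\ge1$ and $N'\ge N$, and a number $0<\theta\le1$. The vertices of our tensor are $\infty$ and the nonnegative integer vectors $x$ of length $N'$ with coordinate sum $|x|\le h$. Thus
$$m=\binom{N'+h}{h}+1.$$
Put $d_x=\theta^{|x|}$ and $d_\infty=\sum_xd_x$. Every cut has a side that avoids $\infty$, and that side is small.

Define $x\oplus0=x$ and $x\oplus\infty=\infty$. For $1\le u\le N$, let $x\oplus u$ be $x+e_u$ if $|x|<h$, and $\infty$ if $|x|=h$. For each $x$ and each $\{u,v\}\in E_k$, add weight $\theta d_x/(2\Delta)$ to the edge between $x\oplus u$ and $x\oplus v$ in slice $A_k$, provided that these vertices differ.

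**Proposition 6.1.** *The slices are admissible, and the following hold.*

1. *If $W$ respects $k$, then $S_W=\{x:\operatorname{supp}x\subseteq W\}$ satisfies $\phi(A_k,S_W)\le\theta^{h+1}\binom{N+h-1}{h}$.*
2. *If $K$ is $\ell$-connecting, then every cut $S$ has $\phi(A_k,S)\ge\theta/(2\Delta\ell)$ for some $k\in K$.*

*Proof.* Let $y\ne\infty$. For each of the at most $2\Delta$ endpoints $u$ of edges in $E_k$, there is at most one $x$ with $x\oplus u=y$, and it satisfies $\theta d_x\le d_y$. So the row sum at $y$ is at most $d_y$. The row sum at $\infty$ is at most the sum of the other row sums, hence at most $d_\infty$.

For statement 1, an edge generated by $x\notin S_W$ has both endpoints outside $S_W$. If $x\in S_W$ and $|x|<h$, then $x\oplus u\in S_W$ exactly when $u\in W\cup\{0\}$, so the edge is not cut. There remain at most $\binom{N+h-1}{h}$ vectors $x\in S_W$ with $|x|=h$. Each generates weight at most $\theta^{h+1}$. Finally, $\operatorname{vol}(S_W)\ge1$ because $S_W$ contains the zero vector.

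For statement 2, assume $\infty\notin S$, and let $0=u_0,\dots,u_l=\infty$ be the path, with $l\le\ell$. For each $x\in S$, the sequence $x\oplus u_0,\dots,x\oplus u_l$ begins in $S$ and ends outside it. Hence there is one step at which vectors $x$ of total volume at least $\operatorname{vol}(S)/\ell$ cross the cut. Let $k\in K$ be a color of that step. Each of these $x$ contributes its own term $\theta d_x/(2\Delta)$ to $\operatorname{cut}(A_k,S)$. ∎

From now on $\theta$ is a power of 2 in $[4\Delta\ell\eta,\,8\Delta\ell\eta]$. Statement 2 then implies:

$$\text{for every cut }S,\text{ the set }\{k:\phi(A_k,S)\le\eta\}\text{ is not }\ell\text{-connecting.}\tag{6.1}$$

**Corollary 6.2.** *Fix $\Delta,\ell$ and $0<b<a$. For large $N$ the parameters can be chosen so that $m^\tau=\Theta(N)$, (6.1) holds with $\eta=m^{-b}$, and $\phi(A_k,S_W)\le m^{-a}$ whenever $W$ respects $k$. The tensor can be constructed in polynomial time.*

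*Proof.* Let $h$ attain the maximum in (1.1), so that $h\tau\le1$ and $h\tau\le(h+1)b-a$. Fix $0<c\le1/3$ with $(8\Delta\ell)^{h+1}c^h\le1$. Let $N'$ be the least positive integer for which $cm^\tau\ge N$.

Consecutive values of $m$ have bounded ratio, so $m^\tau=\Theta(N)$. Since $m^{1/h}\le N'+2$, we have $N\le N'$. For large $N$ we also have $\theta\le1$. The bound in statement 1 is at most
$$\theta^{h+1}N^h\le(8\Delta\ell)^{h+1}c^hm^{-(h+1)b+h\tau}\le m^{-a}.\qquad∎$$

### 6.2. The Number of Slices

*Proof of the lower bound in Theorem 1.3.* Use $2N$ colors. Color $(i,1)$ is the single edge $\{0,i\}$, and color $(i,0)$ is the single edge $\{i,\infty\}$. Apply Corollary 6.2 with $\Delta=1$ and $\ell=2$.

Draw $z\in\{0,1\}^N$ uniformly, and let $\mathcal D$ be uniform on the slices $(i,z_i)$. The set $W=\{i:z_i=1\}$ respects all these colors, so $S_W$ is a common cut of conductance at most $\varepsilon$. By (6.1), no cut has conductance at most $\eta$ in both $(i,0)$ and $(i,1)$.

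After at most $N/4$ samples, at least $3N/4$ bits of $z$ are unseen. Conditionally on the samples and the output, these bits are independent and uniform. For each of them the output fails in slice $(i,z_i)$ with probability at least $1/2$. Therefore, with probability tending to 1, it fails in more than $N/4$ of the $N$ slices. So for some $z$ the method does not succeed with probability $2/3$. Since $N=\Theta(m^\tau)$, the bound follows. ∎

### 6.3. Running Time

The next lemma is proved in Appendix B.

**Lemma 6.3.** *Fix $0<\beta<\alpha<1$. There are constants $\Delta,\ell,C$ and a randomized polynomial-time map from 3-SAT formulas with $F$ clauses to colored networks with $N,n=O(F\log^CF)$, having the following properties. If the formula is satisfiable, some $W$ respects at least $\alpha n$ colors. If it is not, then with probability at least $0.99$ every set of at least $\beta n$ colors is $\ell$-connecting.*

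*Proof of the lower bounds in Theorems 1.1 and 1.2.* Combine Lemma 6.3 and Corollary 6.2. A satisfiable formula gives a tensor with an $(\alpha,\varepsilon)$-cut. By (6.1), an unsatisfiable formula gives, with probability at least $0.99$, a tensor with no $(\beta,\eta)$-cut.

A proposed cut can be checked in polynomial time. Since $m^\tau=O(F\log^CF)$, an algorithm with running time $\exp(m^\tau/\log^{C+1}m)$ would decide 3-SAT in time $2^{o(F)}$. This proves Theorem 1.1.

For Theorem 1.2, choose $c'$ with $1/(h+1)<c'<c$. Take $a$ so large that $((h+1)c'-1)a\ge1$, and put $b=c'a$. Then $\tau\ge1/h$, and $C_0\varepsilon^c\le m^{-b}$ for large $m$. The assertion follows from Theorem 1.1. ∎

*Proof of the lower bound in Theorem 1.4.* Start from a Gap-ETH formula with $N$ variables and three literals per clause, repetitions allowed. For each clause make seven colors, one for each satisfying pattern of truth values of its literals. The color joins each variable of the clause to $0$ or to $\infty$, according as the pattern makes the variable true or false. Thus $\Delta=3$.

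A satisfying assignment gives a set $W$ that respects $n/7$ colors. A set of colors that is not 2-connecting agrees with one assignment, and so has at most one color per satisfied clause. In the negative case its size is at most $(1-\gamma)n/7$. Take $\alpha=1/7$ and $\beta=(1-\gamma/2)/7$.

Apply Proposition 6.1 with $\ell=2$, $N'=N$, and $h=\lceil8\theta N\rceil$. For small $\eta_0$ and large $N$ we have $h\le N$. The bound in statement 1 is then at most $(2eN\theta/h)^h\le(e/4)^h$, which is below any fixed $\varepsilon>0$ for large $N$. Further,
$$2^h\le m\le(2eN/h)^h+1,\qquad\text{so}\qquad \log m\le C\eta\log(1/\eta)\,N.$$

For large $N$ the tensor has input length $L\le m^3$, and it is constructed in time $m^{C}$ with an absolute constant $C$. By (6.1), an algorithm with the stated running time would solve the gap problem in time $\exp\bigl(C(c+\eta\log(1/\eta))N\bigr)$. For small $c$ and $\eta_0$ this contradicts Gap-ETH. ∎

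## 7. Conclusions

We have considered tensors in which an unknown fixed fraction of the slices, all measured against one volume vector, share a sparse cut. When the given and the requested conductances are inverse powers of $m$, the single exponent (1.1) determines the number of slices needed to learn the cut and, under ETH, the time needed to find it among outliers. The exactly reducible case is solvable in polynomial time by [12], whereas under ETH a Cheeger guarantee for the nearly reducible case costs $\exp(m^{1/2+o(1)})$.

These are worst-case results. The hard tensors are weighted and have widely varying vertex volumes, and they do not conflict with the good behavior of low-rank approximation reported in [9]. We have not determined the corresponding exponent for unweighted regular graphs, and a factor $\log(1/\eta)$ remains between the exponents in Theorem 1.4.

## Appendix A. Proof of Lemma 2.1

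Restrict to the range of $H$ and apply a congruence, so that $H=I$. For $0\le y\le1$ we have $e^{-y}\le1-y/2$. Hence
$$\mathbb Ee^{-Y_k}\preceq I-\tfrac12\mathbb EY_k\preceq\exp(-\tfrac12\mathbb EY_k),$$
and operator monotonicity gives $\log\mathbb Ee^{-Y_k}\preceq-\frac12\mathbb EY_k$.

For fixed symmetric $G$ and random symmetric $X$, Lieb's concavity theorem implies [20, Corollary 3.3]
$$\mathbb E\operatorname{tr}\exp(G+X)\le\operatorname{tr}\exp(G+\log\mathbb Ee^X).$$
Applying this once for each $k$, we obtain
$$\mathbb E\operatorname{tr}\exp\Bigl(\tfrac12\sum_k\mathbb EY_k-\sum_kY_k\Bigr)\le m.$$
Let $Z$ be the positive part of the largest eigenvalue of the matrix in the exponent, and use Markov's inequality. ∎

## Appendix B. Proof of Lemma 6.3

The reduction is a variant of the one from label cover to label cut in [22].

A label cover instance is a bipartite graph with alphabets $\Sigma_L,\Sigma_R$ and a map $p_e:\Sigma_L\to\Sigma_R$ for each edge. Labels $x_u,y_v$ satisfy $e=(u,v)$ if $p_e(x_u)=y_v$. The value of the instance is the largest fraction of edges that can be satisfied.

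By [4, Theorem 1.2], for each $\omega>0$ a formula can be mapped in polynomial time to an instance with constant alphabets and $F'=O(F\log^CF)$ edges. Its value is 1 if the formula is satisfiable, and at most $\omega$ otherwise. Choose an integer $q\ge2$ with $1-1/q\ge\alpha$, and take $\omega<\beta/(3q)$. We may assume that $|\Sigma_L|\ge2$, that $\Sigma_R=\{1,\dots,r\}$, and that no vertex is isolated.

*Making the left degree constant.* Replace the left side by $C_3F'$ independent new vertices. Each chooses an old left vertex with probability proportional to its degree, and copies $\Delta_0$ independent uniform edges at that vertex. Value 1 is preserved.

Suppose that the old value is at most $\omega$, and fix the right labels. If the constant $\Delta_0$ is large, Hoeffding's inequality and a union bound over $\Sigma_L$ show that the best label of a new vertex satisfies an expected fraction at most $2\omega$ of its edges. The average over the new vertices exceeds $3\omega$ with probability at most $\exp(-2\omega^2C_3F')$. There are at most $r^{F'}$ right labelings. For a large constant $C_3$, the new value is therefore at most $3\omega$ with probability at least $0.99$.

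*The network.* For each right vertex $v$ take nodes $v_0=0,v_1,\dots,v_{r-1},v_r=\infty$. For each edge $e=(u,v)$ and each $y\in\Sigma_R$, join $v_{y-1}$ to $v_y$ by a path with new interior nodes. Its edges, called links, are indexed by $(e,y,x)$ with $x\in\Sigma_L$.

The colors are the pairs $(u,g)$, where $u$ is a left vertex and $g:\Sigma_L\to\{1,\dots,q\}$. For $e$ incident to $u$, the link $(e,y,x)$ has color $(u,g)$ if $p_e(x)\ne y$ or $g(x)=1$. We can take $\ell=r|\Sigma_L|$ and $\Delta=\Delta_0\ell$, and we have $N,n=O(F')$.

*The satisfiable case.* Let the labels $x_u,y_v$ satisfy all edges, and put $K=\{(u,g):g(x_u)\ne1\}$. Then $|K|\ge\alpha n$. No link $(e,y_v,x_u)$ with $e=(u,v)$ has a color in $K$. Hence, for every $v$, all the paths joining $v_{y_v-1}$ to $v_{y_v}$ are broken, and the colors in $K$ do not connect the terminals. The nonterminal nodes reachable from $0$ form a set $W$ that respects every color in $K$.

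*The unsatisfiable case.* Suppose that $K$ is not $\ell$-connecting. For each $v$ there is then a label $y_v$ such that each of the paths joining $v_{y_v-1}$ to $v_{y_v}$ has a link with no color in $K$. Put
$$K_u=\{g:(u,g)\in K\},\qquad \Lambda_u=\{x:g(x)\ne1\text{ for all }g\in K_u\}.$$

If $K_u\ne\emptyset$, then for every edge $e=(u,v)$ the missing link $(e,y_v,x)$ has $p_e(x)=y_v$ and $x\in\Lambda_u$. So a uniform label from $\Lambda_u$ satisfies each edge at $u$ with probability at least $1/|\Lambda_u|$. On the other hand, the fraction of all functions $g$ that lie in $K_u$ is at most
$$(1-1/q)^{|\Lambda_u|}\le q/|\Lambda_u|.$$
All left degrees are equal, so averaging over $u$ shows that $|K|/n$ is at most $q$ times the value. Thus $|K|/n\le3q\omega<\beta$. ∎
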